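# A Short Regret Proof for Bayesian Optimisation on Random Subspaces, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

MS-UCB (Tran-The, Gupta, Rana and Venkatesh 2020) scales Bayesian optimisation to $D$ dimensions by maximising the acquisition function on $d$-dimensional random subspaces, of which $N_0t^\alpha$ are added in round $t$. We give a short analysis based on one lemma about partitions. It does not prove the main theorem of that paper at full strength, because with its stated dependence on $D$ the theorem is false: we show that no algorithm achieves the claimed saving of $\sqrt D$ over GP-UCB. For the unchanged algorithm, we prove the claimed bound in a range that includes every $\alpha<d$. For squared exponential and smooth Matérn kernels, we prove it for every $\alpha$, up to an additive term independent of the horizon. With a different exploration parameter, we obtain a corrected bound for every $\alpha$ under the original assumption alone.

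## Introduction

Bayesian optimisation (BO) searches for the maximum of an expensive function by repeatedly maximising a cheaper *acquisition function*. On a $D$-dimensional cube, GP-UCB has cumulative regret $\mathcal O^*(\sqrt{DT\gamma_T})$ after $T$ rounds, where $\gamma_T$ is the maximum information gain (Srinivas et al. 2012).

When $D$ is large, the inner maximisation is itself hard, and several methods restrict it to a smaller set. Kirschner et al. (2019) use lines. Kim, Liu and Chen (2025) use random finite grids, for objectives of bounded RKHS norm. MS-UCB (Tran-The et al. 2020) uses a growing family of parallel subspaces, and its main theorem bounds the regret in terms of their number.

The only proof of that theorem known to us is the original one. It uses three lemmas and four propositions, the volume of an $\ell_1$ ball, and a three-case summation. It also has a gap. Its Lemma 3 applies posterior tail bounds to a grid on the subspace nearest the optimum. That subspace depends on the unknown function, so the grid is not fixed once we condition on the data. *We therefore need to establish what is true, as well as to prove it simply.*

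Our approach is to partition the whole cube into as many boxes as the exploration parameter can pay for, and to keep one feasible point from each box. The union bound then counts boxes, however many subspaces there are. Our contributions are:

- A short proof of a general regret bound (Theorem 1). It gives the published bound for the unchanged algorithm when $\alpha<d$ or $D\le 2d$, and a corrected bound for all $\alpha$ with another exploration parameter.
- The published bound for the unchanged algorithm and all $\alpha$, up to an additive term independent of $T$, when the maximum is nondegenerate (Theorem 2).
- A counterexample to the published theorem in its full generality (Theorem 3).

The confidence-bound and information-gain arguments are due to Srinivas et al. (2012), and the use of a random subspace near the optimum is due to Tran-The et al. (2020). Theorem 2 borrows the idea of refining near good points (Kleinberg, Slivkins and Upfal 2008) and of exploiting growth around the maximiser (de Freitas, Smola and Zoghi 2012; Scarlett 2018; Iwazaki 2025). Zheng (2026) and Wang (2026) study small exploration parameters in fixed dimension by other methods. Theorem 3 is a stationary-kernel version of the $D\sqrt T$ lower bound for linear bandits (Dani, Hayes and Kakade 2008; Rusmevichientong and Tsitsiklis 2010).

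## Preliminaries

Let $\mathcal X=[-1,1]^D$. We write $[x]_i$ for the coordinates of $x$ and $\|\cdot\|$ for the maximum norm. A query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. We keep the assumption of Tran-The et al.

**Assumption 1.** $f\sim\mathcal{GP}(0,k)$ for a stationary kernel $k$, and there are $a,b>0$ such that, for all $i$ and all $\ell>0$,
$$\mathbb P\Big[\sup_{\mathcal X}|\partial_i f|>\ell\Big]\le ae^{-(\ell/b)^2}.$$

Let $\kappa^2$ be an upper bound on $k(x,x)$. The notation $\mathcal O^*$ hides logarithmic factors in $D,T,1/\delta$ and constants depending on $a,b,\sigma,\kappa$. It does not hide powers of $D$. This is the reading under which the published comparison of $\sqrt d$ with $\sqrt D$ has content.

### Bayesian Optimisation

The *history* in round $t$ consists of the initial data, the earlier observations, and the algorithm's random draws up to and including round $t$. All maximisers are selected measurably, and $x_t$ is determined by the history. Given the history, $f(x)\sim\mathcal N(\mu_{t-1}(x),\sigma^2_{t-1}(x))$. The acquisition function is
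$$a_t(x)=\mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x),$$
where $\beta_t\ge0$ is deterministic and nondecreasing. Let $\gamma_T=\sup\frac12\log\det(I+\sigma^{-2}K_T)$, where the supremum is over Gram matrices $K_T$ of $T$ points.

**Lemma 1** (after Srinivas et al. 2012). *For any queries,*
$$\sum_{t\le T}2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)\le G_T:=\sqrt{8(\sigma^2+\kappa^2)\beta_TT\gamma_T}.$$

*Proof.* Discarding the initial data only increases the variances $s_t=\sigma_{t-1}^2(x_t)\le\kappa^2$. The numbers $1+s_t/\sigma^2$ are then the successive Schur complements of $I+\sigma^{-2}K_T$, so their logarithms sum to at most $2\gamma_T$. Apply $s_t\le(\sigma^2+\kappa^2)\log(1+s_t/\sigma^2)$ and Cauchy–Schwarz. ∎

## The Method

### Subspace Description

Fix integers $1\le d<D$, $N_0\ge1$ and $\alpha\ge0$, and put
$$m=D-d,\qquad p=\min\{1,(\alpha+1)/m\}.$$
In round $t$, draw $N_0t^\alpha$ uniform points of $[-1,1]^m$, independently of everything else. Let $Z_t$ contain all points drawn so far. The feasible set is the union of subspaces $\mathcal X_t=Z_t\times[-1,1]^d$.

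### The MS-UCB Algorithm

MS-UCB queries $x_t\in\operatorname{argmax}_{\mathcal X_t}a_t$. Fix $\delta\in(0,1)$ and write
$$L=b\sqrt{\log(6Da/\delta)},\qquad \eta_t=\frac{\delta}{\pi^2t^2},\qquad \beta_t=2\log\frac{M_t}{\eta_t}.$$
The last equation defines $M_t$. The **original schedule** of Tran-The et al. is exactly $M_t=(2dLt^2)^d$. As their algorithm requires, we take $L>0$ and $\beta_1\ge0$.

## Convergence Analysis

Let $x^*$ maximise $f$, and put $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$. In our notation, Theorem 1 of Tran-The et al. asserts that under the original schedule, with probability greater than $1-\delta$,
$$R_T\le\begin{cases}\mathcal O^*\big(\sqrt{dT\gamma_T}+D\big)&\text{if }p=1,\\[2pt] \mathcal O^*\big(\sqrt{dT\gamma_T}+\frac{D}{1-p}T^{1-p}\big)&\text{if }p<1.\end{cases}\tag{1}$$
Both cases follow from the single bound $\mathcal O^*(\sqrt{dT\gamma_T}+DT^{1-p})$.

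We compare $x_t$ with one feasible point $w_t$:
$$r_t=\underbrace{f(x^*)-f(w_t)}_{\text{Term 1}}+\underbrace{f(w_t)-f(x_t)}_{\text{Term 2}}.$$
The next lemma supplies $w_t$. Put $\theta_t=\big(\log(1/\eta_t)/|Z_t|\big)^{1/m}$.

**Lemma 2** (One point per box). *For each $t$, let $\mathcal P_t$ be a finite partition of $\mathcal X$ into axis-parallel boxes, determined by the history. Under Assumption 1, the following hold together with probability greater than $1-\delta$.*

*(a) $|f(x)-f(x')|\le LD\|x-x'\|$ on $\mathcal X$. In particular, $r_t\le2LD$.*

*(b) In every round with $|\mathcal P_t|\le M_t$, some box contains points $v_t,w_t$ with*
$$\|v_t-x^*\|\le2\theta_t\qquad\text{and}\qquad f(w_t)-f(x_t)\le2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).$$

A partition into equal cubes gives our main result. The remaining proofs are given in full in the Supplementary Material.

**Theorem 1.** *Under Assumption 1, with probability greater than $1-\delta$, for all $T$,*
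$$R_T\le G_T+LD\sum_{t\le T}\big(2\theta_t+4M_t^{-1/D}\big).\tag{2}$$
*Consequently:*

- *With the original schedule, $R_T\le\mathcal O^*\big(\sqrt{dT\gamma_T}+DT^{1-\min\{p,\,2d/D\}}\big)$. Hence (1) holds whenever $p\le2d/D$.*
- *With $M_t=t^{pD}$, for every $\alpha$, $R_T\le\mathcal O^*\big(\sqrt{pD\,T\gamma_T}+DT^{1-p}\big)$.*

A partition that is finer near the previous query removes the restriction on $\alpha$ for the original schedule, under a further condition. Call the maximum of $f$ *nondegenerate* if there are $c\ge1$ and $e_1,\dots,e_D\in\{1,2\}$, which may depend on $f$, such that on $\mathcal X$
$$\rho(x)/c\le f(x^*)-f(x)\le c\rho(x),\qquad\text{where }\rho(x)=\sum_i\big|[x-x^*]_i\big|^{e_i}.\tag{3}$$

**Theorem 2** (For functions with a nondegenerate maximum). *Suppose that Assumption 1 holds and that the maximum is almost surely nondegenerate. With the original schedule and any $\alpha$, with probability greater than $1-\delta$, for all $T$,*
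$$R_T\le2G_T+2LD\sum_{t\le T}\Big(4\theta_t+\frac1t\Big)+C_f\le\mathcal O^*\big(\sqrt{dT\gamma_T}+DT^{1-p}\big)+C_f.$$
*Here $C_f<\infty$ depends on $f,D,d,L$, but not on $T,\alpha,N_0$. The nondegeneracy condition holds for the squared exponential kernel and for Matérn kernels with $\nu>2$.*

Some qualification of (1) is unavoidable.

**Theorem 3** (Lower bound). *Let $T\ge D\ge20$, $0<\tau\le1$, $\sigma=1$ and*
$$k(x,x')=\frac\tau T\sum_{i=1}^D\cos\big(\pi[x-x']_i\big).$$
*Then $k(x,x)\le1$, Assumption 1 holds with $a=b=1$, and $\gamma_T\le\tau D/2$. For every algorithm with at most $T$ initial observations, with probability at least $1-8\tau-11/D$,*
$$R_T\ge\tfrac12D\sqrt{\tau T}\ge\sqrt{DT\gamma_T/2}.$$

## Discussion

**On the Published Bound.** Fix any $\delta$ and take $\tau=(1-\delta)/16$, $d=1$ and $T=D\to\infty$ in Theorem 3. The quantities $a,b,\sigma$ and $k(x,x)=\tau$ stay fixed. For large $D$, the regret is at least $\frac12\sqrt\tau D^{3/2}$ with probability greater than $\delta$. Yet (1) asserts $\mathcal O^*(D)$ when $p=1$, and $\mathcal O^*(D^{5/4})$ when $p=3/4$. Thus both cases of (1) are false in general. The contradiction persists at the longer horizons $T=D^j$, for every fixed $j\ge1$.

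**On the Number of Subspaces.** The condition $p\le2d/D$ is automatic if $D\le2d$. If $D>2d$ and $\alpha<d$, it holds because $p\le d/m\le2d/D$. It therefore covers every choice of $(d,\alpha)$ in the experiments of Tran-The et al.

For general $\alpha$, the second part of Theorem 1 replaces $d$ in (1) by $pD\le\min\{D,d+\alpha+1\}$. This improves on (1) when $pD<d$. At $p=1$ the leading term is $\sqrt{DT\gamma_T}$, which Theorem 3 shows to be optimal in the worst case, up to logarithmic factors.

**On Constants That Depend on the Dimension.** One could weaken (1) by letting its constants depend on $D$, $k$ and $\delta$. Theorem 1 proves this weaker statement for all $\alpha$ with the schedule $M_t=t^{pD}$. For the original schedule, it proves it when $p\le 2d/D$, and also when $D\le4d$, since then $T^{1-2d/D}\le\sqrt{T\gamma_T/\gamma_1}$. Theorem 2 handles the remaining parameters for nondegenerate maxima, with a constant that depends on $f$. We do not settle those parameters under Assumption 1 alone.

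## Conclusion

Choosing one feasible point per box reduces the analysis of MS-UCB to a union bound, a Lipschitz estimate and a harmonic sum. Adding subspaces does reduce the approximation term at the published rate, provided that exploration is large enough or the maximum is nondegenerate. It cannot remove the factor $\sqrt D$ from the worst-case regret.

# Supplementary Material

## Proof for Lemma 2

By Assumption 1, all partial derivatives are bounded in absolute value by $L$, except with probability $Dae^{-(L/b)^2}=\delta/6$. This gives (a).

From each box that meets $\mathcal X_t$, select one point of $\mathcal X_t$. For definiteness, take the earliest suitable $z\in Z_t$ and the centre of the box in the last $d$ coordinates. These points and $x_t$ are determined by the history, so posterior Gaussian tail bounds apply to them. For each $t$, each of the following events has probability at most $\eta_t$.

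1. *$|\mathcal P_t|\le M_t$ and some selected point $w$ has $f(w)>a_t(w)$.* Given the history, the probability is at most $M_te^{-\beta_t/2}=\eta_t$.
2. *$|\mathcal P_t|\le M_t$ and $f(x_t)<\mu_{t-1}(x_t)-\sqrt{\beta_t}\,\sigma_{t-1}(x_t)$.* Here $M_t\ge1$, so the probability is at most $e^{-\beta_t/2}\le\eta_t$.
3. *No point of $\mathcal X_t$ is within $2\theta_t$ of $x^*$.* This is impossible if $\theta_t\ge1$. Otherwise condition on $f$, which is independent of $Z_t$. Each subspace independently passes within $2\theta_t$ of $x^*$ with probability at least $\theta_t^m$. All of them miss with probability at most $\exp(-|Z_t|\theta_t^m)=\eta_t$.

The total failure probability is at most $\delta/6+3\sum_t\eta_t=2\delta/3$.

Outside these events, in a round with $|\mathcal P_t|\le M_t$, take $v_t\in\mathcal X_t$ within $2\theta_t$ of $x^*$. Let $w_t$ be the selected point of its box. Since $w_t\in\mathcal X_t$,
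$$f(w_t)\le a_t(w_t)\le a_t(x_t)\le f(x_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).\qquad∎$$

## Proof for Theorem 1

If $M_t\ge1$, cut each axis into $\lfloor M_t^{1/D}\rfloor$ equal intervals. This gives at most $M_t$ cubes, of side at most $4M_t^{-1/D}$. By Lemma 2, $\|w_t-x^*\|\le2\theta_t+4M_t^{-1/D}$, and so
$$r_t\le LD\big(2\theta_t+4M_t^{-1/D}\big)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).$$
If $M_t<1$, use the trivial partition; the same inequality follows from $r_t\le2LD$. Summing and applying Lemma 1 proves (2).

Since $0\le pm-1\le\alpha$ and $pm\le2^m$,
$$|Z_t|\ge\sum_{j\le t}j^{pm-1}\ge\frac{t^{pm}}{pm}\ge\Big(\frac{t^p}{2}\Big)^m,\qquad\text{so}\qquad\theta_t\le2t^{-p}\log(1/\eta_t).\tag{4}$$
Also, for $0\le q\le1$,
$$\sum_{t\le T}t^{-q}\le T^{1-q}\sum_{t\le T}t^{-1}\le T^{1-q}(1+\log T).\tag{5}$$
For the original schedule, $\beta_T=\mathcal O^*(d)$ and $LM_t^{-1/D}\le\max\{1,L\}\,t^{-2d/D}$. For $M_t=t^{pD}$, we have $M_t^{-1/D}=t^{-p}$, and $\beta_T=\mathcal O^*(pD)$ because $pD\ge1$. Substitute into (2), and use (5) with $q=\min\{p,2d/D\}$ and $q=p$ respectively. ∎

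## Proof for Theorem 2

**The regret bound.** Use the trivial partition for $t\le2$. For $t\ge3$, put $\lambda=1/\log t<1$. Cut axis $i$ at $[x_{t-1}]_i$ and at those points
$$[x_{t-1}]_i\pm(1+\lambda)^j/t,\qquad j=0,1,\dots,$$
that lie in $[-1,1]$. This partition is determined by the history. Any two points $v,w$ in one box satisfy
$$|[w-v]_i|\le\lambda\,|[v-x_{t-1}]_i|+1/t.$$
Only $j\le\log(2t)/\log(1+\lambda)$ can occur, so $|\mathcal P_t|\le(C\log^2t)^D$ for an absolute constant $C$. Since $M_t$ grows polynomially, there is $t_0\ge3$, depending only on $c,D,d,L$, such that $|\mathcal P_t|\le M_t$ and $c^2\lambda\le1/2$ for all $t\ge t_0$.

For such $t$, Lemma 2(b) and the triangle inequality give
$$|[w_t-x^*]_i|\le\lambda\,|[x_{t-1}-x^*]_i|+4\theta_t+1/t.$$
Moving each coordinate of $w_t$ towards $x^*$ by at most $4\theta_t+1/t$ therefore gives a point $w'\in\mathcal X$ with $\rho(w')\le\lambda\rho(x_{t-1})$. By (3),
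$$f(x^*)-f(w')\le c^2\lambda\,r_{t-1}\le\tfrac12r_{t-1}.$$
Lemma 2 now yields
$$r_t\le\tfrac12r_{t-1}+LD(4\theta_t+1/t)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).$$
Sum over $t\le T$, using $r_t\le2LD$ for $t<t_0$, and move $R_T/2$ to the left. With Lemma 1, this proves the first inequality with $C_f=4LDt_0$. The second follows from (4) and (5).

**The two kernel families.** We use two published facts about a continuous centred Gaussian field on a cube.

- If $\operatorname{Var}(f(x)-f(x'))>0$ whenever $x\ne x'$, the maximiser is almost surely unique (Kim and Pollard 1990, Lemma 2.6).
- Suppose that at each point the distinct first and second partial derivatives have a nonsingular joint covariance, and that the second derivatives are Hölder continuous in mean square. Then $f$ is almost surely a $C^2$ Morse function on the cube (Adler and Taylor 2007, Section 11.3). This means that on each face of positive dimension, including the cube itself, every critical point of the restriction lies in the relative interior and has a nonsingular Hessian along the face.

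Both kernel families have an everywhere positive spectral density with a finite moment of some order greater than four. Positivity gives the variance and covariance conditions, and the moment gives the Hölder condition.

Let $I=\{i:|[x^*]_i|=1\}$. By the Morse property, $\partial_if(x^*)\ne0$ for $i\in I$, and the Hessian $H$ at $x^*$ in the other coordinates is negative definite. With $h=x-x^*$, Taylor's theorem gives
$$f(x^*)-f(x)=\sum_{i\in I}|\partial_if(x^*)|\,|[h]_i|-\tfrac12h_{I^c}^\top Hh_{I^c}+o\big(\|h_I\|+\|h_{I^c}\|^2\big).$$
This proves (3) near $x^*$, with $e_i=1$ on $I$ and $e_i=2$ elsewhere. Uniqueness of the maximiser and compactness extend it to $\mathcal X$. ∎

## Proof for Theorem 3

Put $s^2=\tau D/T\le1$. Write $f(x)=\langle\xi,\phi(x)\rangle$, where $\xi=(\xi_1,\dots,\xi_D)$ has independent standard Gaussian blocks $\xi_i\in\mathbb R^2$ and
$$\phi(x)=\frac{s}{\sqrt D}\big(\cos\pi[x]_i,\ \sin\pi[x]_i\big)_{i\le D},\qquad\|\phi(x)\|_2=s.$$

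**The hypotheses.** We have $\sup|\partial_if|=\pi\sqrt{\tau/T}\,\|\xi_i\|_2$. This exceeds $\ell$ with probability $\exp(-\ell^2T/(2\pi^2\tau))\le e^{-\ell^2}$, because $T\ge20>2\pi^2$. Also, $\log\det(I+K_T)\le\operatorname{tr}K_T=Ts^2$, so $\gamma_T\le\tau D/2$.

**The maximum is large.** Maximising each coordinate separately gives $f(x^*)=sD^{-1/2}\sum_i\|\xi_i\|_2$. The norms $\|\xi_i\|_2$ are independent, with mean $\sqrt{\pi/2}$ and variance $2-\pi/2$. By Chebyshev's inequality,
$$\mathbb P\big[f(x^*)<s\sqrt D\big]\le\frac{2-\pi/2}{(\sqrt{\pi/2}-1)^2D}\le\frac7D.$$

**The queried values are small.** Before any round $t\le T$ there are at most $2T$ observations. Let $V$ be the sum of $\phi(x)\phi(x)^\top$ over their locations, so that $\operatorname{tr}V\le2\tau D$. Given the history, $\xi\sim\mathcal N(\hat\xi,\Sigma)$ with $\Sigma=(I+V)^{-1}$. Since $\mathbb E\|\xi\|_2^2=2D$ and $I-\Sigma\preceq V$,
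$$\mathbb E\|\hat\xi\|_2^2=\mathbb E\operatorname{tr}(I-\Sigma)\le2\tau D.$$
The history determines $x_t$, and $\Sigma\preceq I$. Hence
$$\mathbb Ef(x_t)^2\le s^2\big(\mathbb E\|\hat\xi\|_2^2+1\big)\le s^2(2\tau D+1).$$
By convexity, the average $F=T^{-1}\sum_{t\le T}f(x_t)$ satisfies the same second-moment bound. Markov's inequality gives
$$\mathbb P\big[F>s\sqrt D/2\big]\le8\tau+4/D.$$
Therefore, with probability at least $1-8\tau-11/D$,
$$R_T=T\big(f(x^*)-F\big)\ge\tfrac12Ts\sqrt D=\tfrac12D\sqrt{\tau T}\ge\sqrt{DT\gamma_T/2}.\qquad∎$$
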